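# A SHORT PROOF OF THE CONVERGENCE OF STATIONARY POINTS IN REGULARIZED SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Meng and Xu on the convergence of stationary points of regularized sample average approximations to stochastic programs with nonsmooth equality constraints. We append one coordinate, the squared norm of the argument, to the graph of the stationarity mapping. This reduces the theorem to the scalar law of large numbers, a classical property of the Aumann expectation, and the fact that a random vector with zero variance is constant. We assume a compact feasible set, a nonatomic probability space, and integrable bounds on multipliers and derivatives. For a vanishing regularization parameter we also assume that the regularized solutions converge and are equi-Lipschitz, and that the Jacobians are consistent along moving points. The conclusion uses the limiting normal cone, which is the usual cone for convex sets. The original proof uses these two conventions, on consistency and on the cone, tacitly. Examples show that the statement fails without either.

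**Key words.** sample average approximation, regularization methods, generalized stationary points, random sets, Aumann expectation

**AMS subject classifications.** 90C15, 90C31, 49J53, 60F15

## 1. Introduction

This paper is concerned with the stochastic program

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,y(x,\xi),\xi)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^m$ is nonempty and compact, $f$ is continuously differentiable, and $\xi:\Omega\to\Xi\subset\mathbb R^k$ is a random vector on a nonatomic probability space $(\Omega,\mathcal F,P)$. The vector $y(x,\xi)\in\mathbb R^n$ solves a system of $n$ locally Lipschitz equations

$$H(x,y,\xi)=0.\tag{2}$$

Since (2) may have many solutions, Meng and Xu [9] replace it by a regularized system $R(x,y,\xi,\mu)=0$ with a unique solution $\tilde y(x,\xi,\mu)$, and take $y(x,\xi)$ to be the limit of $\tilde y$ as $\mu\downarrow0$. This leads to the regularized problem

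$$\min_{x\in\mathcal X}\ \mathbb E[f(x,\tilde y(x,\xi,\mu),\xi)]\tag{3}$$

and, for independent copies $\xi^1,\xi^2,\dots$ of $\xi$, to its sample average approximation (SAA)

$$\min_{x\in\mathcal X}\ \frac1N\sum_{i=1}^N f(x,\tilde y(x,\xi^i,\mu),\xi^i).\tag{4}$$

Their main result [9, Theorem 4.1] concerns accumulation points of generalized stationary points of (4) as $N\to\infty$. Under the hypotheses recalled in sections 2 and 3, with probability one (w.p.1) these points are stationary for (3) if $\mu$ is fixed, and for (1) if $\mu\to0$.

The difficulty is that stationarity for (4) involves an average of sets evaluated at a point which depends on the sample. The proof in [9] enlarges these sets by taking unions over $\delta$-balls. It then applies a law of large numbers for the enlarged sets from [16, Lemma 3.2], and removes the enlargement by dominated convergence for set-valued mappings.

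Several general tools now address the same difficulty. Shapiro and Xu [13] proved a uniform law with an enlargement, and Tian and Royset [14] showed that this enlargement cannot be dropped. Norkin and Wets [10] proved a graphical law of large numbers. One can also apply to support functions the classical method of Wald [15] (see also [2]), taking suprema over small balls and then shrinking the balls. Most recently, Le [7] treated weakly convergent measures by means of the portmanteau theorem, truncation, and uniform integrability. That result requires convex values and joint outer semicontinuity in the decision and in $\xi$, which are not assumed here.

Our idea is as follows. Write $z=(x,\mu)$, and record each element $g$ of the stationarity mapping at $z$ as the triple $(z,\|z\|^2,g)$. The closure of the set of all these triples is a single random compact set $K(\xi)$, with no parameter left in it. Any limit $(z^*,\|z^*\|^2,v)$ of sample averages is therefore the expectation of a selection $(\zeta,\|\zeta\|^2,g)$ of $K(\xi)$. The first two components say that $\zeta$ has mean $z^*$ and variance zero. So $\zeta=z^*$, and $g$ is the selection required for stationarity at $z^*$.

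The contribution of this paper is the resulting proof. It has no enlargement or shrinking balls, no covering argument, no weak convergence of measures, and no convergence theorem for set-valued integrals. One argument gives both parts of [9, Theorem 4.1], and also [9, Theorem 3.11]. No lemma of [9] or [16] is used. The only fact needed about set-valued expectations is Lemma 2.1, which also underlies the law of large numbers for random sets used in earlier work. We derive it from Lyapunov's convexity theorem in the appendix.

The statement of our key step, Lemma 4.1, is essentially the outer half of the graphical law in [10]; we claim only its proof. The use of support functions is due to Artstein and Vitale [1]. The lifting $z\mapsto(z,\|z\|^2)$ is familiar from computational geometry [5]. The support function of $K(\xi)$ encodes quadratic envelopes, so the argument is also related to the use of Lipschitz envelopes by Hess [6]. We are not aware of an earlier use of the zero variance argument for this purpose.

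Read literally, [9, Theorem 4.1] is false in two respects. Its proof applies Jacobian consistency at moving points, although [9, Definition 2.1] states it at fixed points. The proof also passes to the limit in a normal cone whose graph need not be closed if $\mathcal X$ is nonconvex. We state consistency in the form used in that proof, and we take the closure of the graph of the cone, which changes nothing when that graph is closed. No other hypothesis is added, and several are dropped.

Section 2 contains preliminaries and the assumptions on the regularization. Section 3 describes the stationarity conditions, and section 4 proves the theorem. Section 5 gives counterexamples to the two literal readings.

## 2. Preliminaries and the regularization

Norms are Euclidean, and gradients and multipliers are row vectors. For a nonempty bounded set $D$, let $\|D\|:=\sup_{a\in D}\|a\|$ and let $\sigma(d,D):=\sup_{a\in D}\langle d,a\rangle$ be its support function. For a set-valued mapping $\mathcal A$ on $\mathcal Z\subset\mathbb R^p$ and $z\in\operatorname{cl}\mathcal Z$, put

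$$\overline{\mathcal A}(z):=\{g\mid g_j\to g\text{ for some }z_j\in\mathcal Z\text{ with }z_j\to z\text{ and some }g_j\in\mathcal A(z_j)\}.$$

Thus the graph of $\overline{\mathcal A}$ is the closure of the graph of $\mathcal A$. If $\mathcal A$ also depends on $\xi$, then $\xi$ is held fixed in this operation.

As in [9], $\mathcal N_{\mathcal X}(x)$ is the polar of the contingent cone to $\mathcal X$ at $x$. Then $\overline{\mathcal N}_{\mathcal X}$ is the limiting normal cone. It equals $\mathcal N_{\mathcal X}$ when $\mathcal X$ is convex or, more generally, Clarke regular [12, Chapter 6].

**2.1. Preliminaries.** We write $\partial$ for the Clarke generalized Jacobian in all variables, and $\pi_x\partial$ and $\pi_y\partial$ for the sets of its $x$-blocks and $y$-blocks. The Clarke Jacobian of a locally Lipschitz function has nonempty values, is locally bounded, and has a closed graph [4, Proposition 2.6.2]. Hence the same is true of $\pi_x\partial$ and $\pi_y\partial$.

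A set $D(\xi)\subset\mathbb R^q$ *depends measurably on* $\xi$ if $\{\xi\mid D(\xi)\cap O\ne\emptyset\}$ is a Borel subset of $\Xi$ for every open set $O$. This property passes to continuous images and to closures. Taking $O=\{a\mid\langle d,a\rangle>t\}$ shows that it makes $\sigma(d,D(\xi))$ measurable.

A *selection* of a set-valued mapping $K$ on $\Omega$ is an $\mathcal F$-measurable vector $s$ with $s(\omega)\in K(\omega)$ almost surely. The Aumann expectation $\mathbb E[K]$ is the set of expectations of integrable selections. We need the following classical fact; see Aumann [3].

**LEMMA 2.1.** *Let $K(\omega)\subset\mathbb R^q$ be nonempty compact sets on the nonatomic space $(\Omega,\mathcal F,P)$. Suppose that $\sigma(d,K)$ is measurable for every $d$, and that $\|K\|$ is bounded by an integrable function. If $\langle d,w\rangle\le\mathbb E[\sigma(d,K)]$ for all $d\in\mathbb R^q$, then $w\in\mathbb E[K]$.*

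A proof is given in the appendix.

**2.2. The regularization.** Our first assumption is contained in [9, Definition 2.1 and Assumption 3.7].

*Assumption* 2.2. The $\mathbb R^n$-valued function $R$ is Lipschitz near each point of $\mathcal X\times\mathbb R^n\times\Xi\times[0,\mu_0]$, and $R(x,y,\xi,0)=H(x,y,\xi)$. The solution $\tilde y$ of $R=0$ is defined and continuous on $\mathcal X\times\Xi\times(0,\mu_0)$. On this set, every matrix in $\pi_y\partial R(x,\tilde y(x,\xi,\mu),\xi,\mu)$ is nonsingular.

The second assumption is needed only when $\mu\to0$.

*Assumption* 2.3. The following hold for each $\xi\in\Xi$.

(a) The limit $y(x,\xi)=\lim_{\mu\downarrow0}\tilde y(x,\xi,\mu)$ exists for every $x\in\mathcal X$, and the functions $\tilde y(\cdot,\xi,\mu)$ have a common Lipschitz constant $L(\xi)$ on $\mathcal X$.

(b) If $x_j\to x$ in $\mathcal X$ and $\mu_j\to0$ in $(0,\mu_0)$, then every limit of matrices $U_j\in\pi_x\partial R(x_j,\tilde y(x_j,\xi,\mu_j),\xi,\mu_j)$ belongs to $\pi_x\partial H(x,y(x,\xi),\xi)$. The same holds with $\pi_y$ in place of $\pi_x$.

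Part (a) consists of hypotheses (7) and (8) of [9, Theorem 2.4]. Part (b) is [9, Definition 2.1(iii)] in the form in which it is applied in the proofs of Lemma 3.10 and Theorems 3.11 and 4.1 there.

## 3. Generalized Karush–Kuhn–Tucker (GKKT) conditions

**3.1. GKKT conditions of the true and regularized problems.** We recall the definitions from [9, section 3]. With $y=y(x,\xi)$ and $\tilde y=\tilde y(x,\xi,\mu)$, the multiplier sets are

$$\begin{aligned}
\Lambda(x,\xi)&:=\operatorname{conv}\{\lambda\mid 0\in\nabla_yf(x,y,\xi)+\lambda\,\pi_y\partial H(x,y,\xi)\},\\
\Lambda^{\rm reg}(x,\xi,\mu)&:=\operatorname{conv}\{\lambda\mid 0\in\nabla_yf(x,\tilde y,\xi)+\lambda\,\pi_y\partial R(x,\tilde y,\xi,\mu)\},
\end{aligned}$$

and the stationarity mappings are

$$\begin{aligned}
\mathcal L(x,\xi)&:=\nabla_xf(x,y,\xi)+\Lambda(x,\xi)\,\pi_x\partial H(x,y,\xi),\\
\mathcal G(x,\xi,\mu)&:=\nabla_xf(x,\tilde y,\xi)+\Lambda^{\rm reg}(x,\xi,\mu)\,\pi_x\partial R(x,\tilde y,\xi,\mu).
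\end{aligned}$$

The GKKT conditions of (1) and (3) are, respectively,

$$0\in\mathbb E[\mathcal L(x,\xi)]+\mathcal N_{\mathcal X}(x),\tag{5}$$

$$0\in\mathbb E[\mathcal G(x,\xi,\mu)]+\mathcal N_{\mathcal X}(x).\tag{6}$$

We use the following bounds, which are among the hypotheses of [9, Theorem 3.11].

*Assumption* 3.1. There are finite measurable functions $\nu$ and $\kappa$ with $\mathbb E[\kappa(\xi)(1+\nu(\xi))]<\infty$ such that, on $\mathcal X\times\Xi\times(0,\mu_0)$,

$$\|\Lambda^{\rm reg}(x,\xi,\mu)\|\le\nu(\xi),\qquad \|\nabla_xf(x,\tilde y,\xi)\|\le\kappa(\xi),\qquad\|\pi_x\partial R(x,\tilde y,\xi,\mu)\|\le\kappa(\xi).$$

**3.2. Limits of the GKKT system.** It is convenient to leave out the convex hull. Let $\mathcal Z:=\mathcal X\times(0,\mu_0)$. For $z=(x,\mu)\in\mathcal Z$, let $\mathcal A(z,\xi)$ be the set of vectors $\nabla_xf(x,\tilde y,\xi)+\lambda U$, where $(\lambda,U,V)$ solves

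$$U\in\pi_x\partial R(x,\tilde y,\xi,\mu),\qquad V\in\pi_y\partial R(x,\tilde y,\xi,\mu),\qquad\nabla_yf(x,\tilde y,\xi)+\lambda V=0.\tag{7}$$

Under Assumptions 2.2 and 3.1, this set is nonempty because $V$ is nonsingular. Moreover, since $\lambda U$ is linear in $\lambda$,

$$\mathcal A(z,\xi)\subset\mathcal G(x,\xi,\mu)\subset\operatorname{conv}\mathcal A(z,\xi),\qquad\|\mathcal A(z,\xi)\|\le\kappa(\xi)(1+\nu(\xi)).\tag{8}$$

**LEMMA 3.2.** *Let Assumptions 2.2 and 3.1 hold. Then*

(i) *the graph of $\mathcal A(\cdot,\xi)$ depends measurably on $\xi$;*

(ii) *$\overline{\mathcal A}((x,\mu),\xi)\subset\mathcal G(x,\xi,\mu)$ for $(x,\mu)\in\mathcal Z$. If Assumption 2.3 also holds, then $\overline{\mathcal A}((x,0),\xi)\subset\mathcal L(x,\xi)$ for $x\in\mathcal X$.*

*Proof.* Part (i). The tuples $(\xi,z,\lambda,U,V)$ satisfying (7) form a closed subset of $\Xi\times W$, where $W:=\mathcal Z\times\mathbb R^n\times\mathbb R^{n\times m}\times\mathbb R^{n\times n}$ is $\sigma$-compact. The pair $(z,\nabla_xf+\lambda U)$ is a continuous function of the tuple. So the tuples for which this pair lies in a given open set form a countable union of closed sets, each contained in $\Xi\times C$ for some compact $C\subset W$. Each of these sets has a closed projection on $\Xi$, and the union of the projections is Borel.

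Part (ii). Let $(x_j,\mu_j)\to(x,\mu)$ with $0\le\mu<\mu_0$, and put $y_j:=\tilde y(x_j,\xi,\mu_j)$. Let $(\lambda_j,U_j,V_j)$ solve (7) at $(x_j,\mu_j)$, and suppose that $\nabla_xf(x_j,y_j,\xi)+\lambda_jU_j\to g$.

If $\mu>0$, then $y_j\to\bar y:=\tilde y(x,\xi,\mu)$ by continuity. If $\mu=0$, then $y_j\to\bar y:=y(x,\xi)$, because

$$\|y_j-y(x,\xi)\|\le L(\xi)\|x_j-x\|+\|\tilde y(x,\xi,\mu_j)-y(x,\xi)\|.$$

The $\lambda_j$ are bounded by $\nu(\xi)$, and the $U_j,V_j$ are bounded since $\partial R$ is locally bounded. Along a subsequence they converge to some $(\lambda,U,V)$, and

$$g=\nabla_xf(x,\bar y,\xi)+\lambda U,\qquad\nabla_yf(x,\bar y,\xi)+\lambda V=0.$$

If $\mu>0$, closedness of the graphs puts $U$ and $V$ in $\pi_x\partial R$ and $\pi_y\partial R$ at $(x,\bar y,\xi,\mu)$, so $g\in\mathcal G(x,\xi,\mu)$. If $\mu=0$, Assumption 2.3(b) puts them in $\pi_x\partial H$ and $\pi_y\partial H$ at $(x,\bar y,\xi)$, so $g\in\mathcal L(x,\xi)$. ∎

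## 4. Sample average approximations

Following [9, (27)], we call $x\in\mathcal X$ a *generalized stationary point* of (4) if

$$0\in\frac1N\sum_{i=1}^N\mathcal G(x,\xi^i,\mu)+\mathcal N_{\mathcal X}(x).\tag{9}$$

The next lemma lets us pass to the limit in (9). It does not use the particular form of $\mathcal Z$ or $\mathcal A$.

**LEMMA 4.1.** *Let $\mathcal Z\subset\mathbb R^p$ be nonempty and bounded, and let $\mathcal A(z,\xi)\subset\mathbb R^m$ be nonempty for $(z,\xi)\in\mathcal Z\times\Xi$. Suppose that the graph of $\mathcal A(\cdot,\xi)$ depends measurably on $\xi$, and that $\|\mathcal A(z,\xi)\|\le\rho(\xi)$ for a finite integrable function $\rho$. Then w.p.1 the sample has the following property. Whenever, along a subsequence of the integers $N$,*

$$z_N\in\mathcal Z,\qquad z_N\to z^*,\qquad v_N\in\frac1N\sum_{i=1}^N\operatorname{conv}\mathcal A(z_N,\xi^i),$$

*the sequence $\{v_N\}$ is bounded and its accumulation points belong to $\mathbb E[\overline{\mathcal A}(z^*,\xi)]$.*

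*Proof.* Define

$$K(\xi):=\{(z,\|z\|^2,g)\mid z\in\operatorname{cl}\mathcal Z,\ g\in\overline{\mathcal A}(z,\xi)\}.$$

This is a continuous image of the closure of the graph of $\mathcal A(\cdot,\xi)$. So it is nonempty and compact, and it depends measurably on $\xi$. Also $\|K(\xi)\|\le c+\rho(\xi)$ for a constant $c$. By the scalar strong law of large numbers, w.p.1

$$\frac1N\sum_{i=1}^N\sigma(d,K(\xi^i))\to\mathbb E[\sigma(d,K(\xi))]\quad\text{for all }d\in\mathbb Q^{p+1+m}.$$

Fix a sample for which this holds, and let $z_N,v_N$ be as in the statement. All $N$ summands are evaluated at the same point $z_N$, so

$$w_N:=(z_N,\|z_N\|^2,v_N)\in\frac1N\sum_{i=1}^N\operatorname{conv}K(\xi^i).$$

A set and its convex hull have the same support function. Therefore

$$\limsup_N\,\langle d,w_N\rangle\le\mathbb E[\sigma(d,K(\xi))]\quad\text{for all rational }d.\tag{10}$$

Taking for $d$ the coordinate vectors and their negatives shows that $\{v_N\}$ is bounded.

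Let $v$ be an accumulation point of $\{v_N\}$, and put $w:=(z^*,\|z^*\|^2,v)$. By (10), $\langle d,w\rangle\le\mathbb E[\sigma(d,K(\xi))]$ for rational $d$. Both sides are Lipschitz in $d$, so this holds for all $d$. Lemma 2.1 gives a selection $(\zeta,\|\zeta\|^2,g)$ of $K(\xi)$ with

$$\mathbb E[\zeta]=z^*,\qquad\mathbb E[\|\zeta\|^2]=\|z^*\|^2,\qquad\mathbb E[g]=v.$$

Then

$$\mathbb E[\|\zeta-z^*\|^2]=\mathbb E[\|\zeta\|^2]-\|z^*\|^2=0.$$

Hence $\zeta=z^*$ almost surely, and $g$ is a selection of $\overline{\mathcal A}(z^*,\xi)$ with expectation $v$. ∎

We can now prove the main result.

**THEOREM 4.2** (cf. [9, Theorem 4.1]). *Let Assumptions 2.2 and 3.1 hold. Then w.p.1 the following statements hold for every sequence $\mu_N\in(0,\mu_0)$, every sequence $x_N\in\mathcal X$ satisfying* (9) *with $\mu=\mu_N$, and every accumulation point $x^*$ of $\{x_N\}$.*

(i) *If $\mu_N=\mu$ for all $N$, then*
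$$0\in\mathbb E[\mathcal G(x^*,\xi,\mu)]+\overline{\mathcal N}_{\mathcal X}(x^*).$$

(ii) *If $\mu_N\to0$ and Assumption 2.3 holds, then*
$$0\in\mathbb E[\mathcal L(x^*,\xi)]+\overline{\mathcal N}_{\mathcal X}(x^*).$$

*When $\mathcal N_{\mathcal X}$ has a closed graph, in particular when $\mathcal X$ is convex, these are the GKKT conditions* (6) *and* (5).

*Proof.* By (8) and Lemma 3.2(i), Lemma 4.1 applies to the mapping $\mathcal A$ of section 3.2. Fix a sample with the property stated there, and put $z_N:=(x_N,\mu_N)$. By (9) and (8), there are vectors

$$v_N\in\frac1N\sum_{i=1}^N\operatorname{conv}\mathcal A(z_N,\xi^i)\quad\text{with}\quad-v_N\in\mathcal N_{\mathcal X}(x_N).$$

Along a subsequence, $z_N\to z^*$, where $z^*=(x^*,\mu)$ in case (i) and $z^*=(x^*,0)$ in case (ii). By Lemma 4.1, along a further subsequence $v_N\to v\in\mathbb E[\overline{\mathcal A}(z^*,\xi)]$. By definition, $-v\in\overline{\mathcal N}_{\mathcal X}(x^*)$. Both conclusions now follow from Lemma 3.2(ii). ∎

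Note that the exceptional null set does not depend on the sequences, so $x_N$ and $\mu_N$ may depend on the sample in any way. Note also that four hypotheses of [9, Theorem 4.1] were not used: piecewise smoothness, the integrable bound on $\tilde y$, the bound on $\pi_x\partial H$, and the square integrability of $\max(\kappa,\nu)$.

*Remark* 4.3. The same argument gives the result without sampling, [9, Theorem 3.11]. Under Assumptions 2.2, 2.3, and 3.1, let $x_N$ satisfy (6) with $\mu=\mu_N\to0$. Choose $v_N\in\mathbb E[\mathcal G(x_N,\xi,\mu_N)]$ with $-v_N\in\mathcal N_{\mathcal X}(x_N)$. By (8), $w_N$ is then the expectation of a selection of $\operatorname{conv}K(\xi)$, so (10) is immediate. The remaining steps are unchanged, and every accumulation point of $\{x_N\}$ satisfies the inclusion in Theorem 4.2(ii).

## 5. Two examples

In this section we justify the two conventions described in the introduction. In both examples $m=n=1$ and $\mu_0=1/2$, and the data do not depend on $\xi$.

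*Example* 5.1 (consistency at fixed points is not enough). Let $\mathcal X=[-1,1]$, $f=x-y$, $H=y$, and

$$R(x,y,\xi,\mu)=y-\max\{0,\ \mu-|x-2\mu|\}.$$

Then $R$ is piecewise linear and equals $H$ at $\mu=0$. The solution $\tilde y=\max\{0,\mu-|x-2\mu|\}$ lies in $[0,\mu]$ and is 1-Lipschitz in $x$. We have $\pi_y\partial R=\pi_y\partial H=\{1\}$ and $\Lambda^{\rm reg}=\Lambda=\{1\}$, and all the bounds required in [9] hold with constants.

For each fixed $x$, we have $|x-2\mu|>\mu$ for all small $\mu>0$, and then $\pi_x\partial R=\{0\}=\pi_x\partial H$. Thus [9, Definition 2.1(iii)] holds at every fixed point.

At $x=3\mu/2$, however, $\pi_x\partial R=\{-1\}$ and $\mathcal G=\{0\}$. So $x_N=3\mu_N/2$ satisfies (9), and it tends to $0$ when $\mu_N\to0$. Since $\mathcal L(0,\xi)=\{1\}$ and $\mathcal N_{\mathcal X}(0)=\{0\}$, the limit violates (5).

*Example* 5.2 (the closure of the cone is needed). Let $\mathcal X=\{0\}\cup\{1/j\mid j=1,2,\dots\}$, $f=-x$, and $R=H=y$. All our assumptions and all those of [9] hold, and $\mathcal G=\mathcal L=\{-1\}$.

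The point $x_N=1/N$ is isolated in $\mathcal X$, so $\mathcal N_{\mathcal X}(x_N)=\mathbb R$ and (9) holds. At the limit point, $\mathcal N_{\mathcal X}(0)=(-\infty,0]$, so both (5) and (6) fail. Theorem 4.2 remains valid, since $\overline{\mathcal N}_{\mathcal X}(0)=\mathbb R$.

## Appendix

*Proof of Lemma* 2.1. The argument is the classical induction on faces; cf. Olech [11]. We use Lyapunov's theorem [8] in the following form: if $P$ is nonatomic and $s$ is an integrable $\mathbb R^q$-valued random vector, then $\{\mathbb E[1_Bs]\mid B\in\mathcal F\}$ is convex.

The function $d\mapsto\mathbb E[\sigma(d,K)]$ is finite and sublinear. It is therefore the support function of the nonempty compact convex set

$$C(K):=\{w\mid\langle d,w\rangle\le\mathbb E[\sigma(d,K)]\ \text{for all }d\}.$$

We prove $C(K)\subset\mathbb E[K]$ by induction on $\dim C(K)$, for all $K$ satisfying the hypotheses.

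Suppose that $C(K)=\{w\}$. For each coordinate vector $e$, the nonnegative variable $\sigma(e,K)+\sigma(-e,K)$ has mean zero. So $K$ is almost surely a single point. The coordinates $\sigma(e,K)$ of this point are measurable and have means $\langle e,w\rangle$. Hence $w\in\mathbb E[K]$.

Now let $\dim C(K)\ge1$, and first let $w$ be a relative boundary point of $C(K)$. Choose $d$ such that $\langle d,\cdot\rangle$ is nonconstant on $C(K)$ and attains its maximum there at $w$. For a nonempty compact set $D$, let $D_d$ be the set of maximizers of $\langle d,\cdot\rangle$ on $D$. For every $u$,

$$\sigma(u,D_d)=\lim_{t\to\infty}\,[\sigma(u+td,D)-t\sigma(d,D)].\tag{11}$$

Indeed, the bracket is the maximum over $a\in D$ of $\langle u,a\rangle-t(\sigma(d,D)-\langle d,a\rangle)$. If $a_t$ is a maximizer, the bracket lies between $\sigma(u,D_d)$ and $\langle u,a_t\rangle$. The lower bound forces every accumulation point of $a_t$ to lie in $D_d$, which proves (11). The same two bounds show that the bracket is at most $\|u\|\|D\|$ in absolute value.

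Apply (11) to $D=K(\omega)$ and to $D=C(K)$. It follows that $\sigma(u,K_d)$ is measurable and, by scalar dominated convergence, that $\mathbb E[\sigma(u,K_d)]=\sigma(u,C(K)_d)$. Thus $C(K_d)=C(K)_d$. This set contains $w$ and has smaller dimension than $C(K)$. By induction, $w\in\mathbb E[K_d]\subset\mathbb E[K]$.

Finally, any $w\in C(K)$ can be written as $\theta w_1+(1-\theta)w_2$, with $\theta\in[0,1]$ and relative boundary points $w_1,w_2$. Let $s_1,s_2$ be selections of $K$ with these expectations. Lyapunov's theorem gives $B\in\mathcal F$ with $\mathbb E[1_B(s_1-s_2)]=\theta(w_1-w_2)$. The selection equal to $s_1$ on $B$ and to $s_2$ elsewhere has expectation $w$. ∎

## REFERENCES

[1] Z. Artstein and R. A. Vitale, *A strong law of large numbers for random compact sets*, Ann. Probability, 3 (1975), pp. 879–882.

[2] Z. Artstein and R. J.-B. Wets, *Consistency of minimizers and the SLLN for stochastic programs*, J. Convex Anal., 2 (1995), pp. 1–17.

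[3] R. J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl., 12 (1965), pp. 1–12.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[5] H. Edelsbrunner and R. Seidel, *Voronoi diagrams and arrangements*, Discrete Comput. Geom., 1 (1986), pp. 25–44.

[6] C. Hess, *Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator*, Ann. Statist., 24 (1996), pp. 1298–1315.

[7] T. Le, *Graphical Stability of Set-Valued Integrals under Measure Perturbations*, preprint, arXiv:2607.19035, 2026.

[8] A. A. Lyapunov, *Sur les fonctions-vecteurs complètement additives*, Izv. Akad. Nauk SSSR Ser. Mat., 4 (1940), pp. 465–478.

[9] F. Meng and H. Xu, *A regularized sample average approximation method for stochastic mathematical programs with nonsmooth equality constraints*, SIAM J. Optim., 17 (2006), pp. 891–919.

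[10] V. I. Norkin and R. J.-B. Wets, *On a strong graphical law of large numbers for random semicontinuous mappings*, Vestnik St. Petersburg Univ. Ser. 10, no. 3 (2013), pp. 102–111.

[11] C. Olech, *Extremal solutions of a control system*, J. Differential Equations, 2 (1966), pp. 74–101.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[13] A. Shapiro and H. Xu, *Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions*, J. Math. Anal. Appl., 325 (2007), pp. 1390–1399.

[14] L. Tian and J. O. Royset, *Failure of Uniform Laws of Large Numbers for Subdifferentials and Beyond*, preprint, arXiv:2511.16568, 2025.

[15] A. Wald, *Note on the consistency of the maximum likelihood estimate*, Ann. Math. Statist., 20 (1949), pp. 595–601.

[16] H. Xu and F. Meng, *Convergence analysis of sample average approximation methods for a class of stochastic mathematical programs with equality constraints*, Math. Oper. Res., 32 (2007), pp. 648–668.
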